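\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\op}{\operatorname{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\sfc}{\mathsf c}
\newcommand{\sfm}{\mathsf m}
\newcommand{\ii}{\mathbf i}

\title{The Operator Norm of Every Few-Body Fermionic Hamiltonian,\\ up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

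\begin{document}
\maketitle

\begin{abstract}
We determine the operator norm of every fermionic Hamiltonian of fixed degree up to a polylogarithmic factor. Let $H$ be an even Hermitian polynomial of degree at most $k$ in $n$ Majorana operators, with arbitrary coefficients $h$. We prove that $\|H\|_{\op}$ is within a factor $O_k(\log^{k/2}n)$ of a classical quantity: the largest correlation of $h$ with a wedge product of even tensors, all of whose matrix flattenings are contractions. It follows that approximating $\|H\|_{\op}$ within a factor $O_k(\log^k n)$ is in $\mathsf{NP}$, and that some polynomial-size quantum circuit prepares a state whose energy is, in absolute value, an $\Omega_k(\log^{-k}n)$ fraction of the norm. These are fermionic counterparts of Lieb's theorem on product states. Gaussian states lose a power of $n$ already for $k=4$.

The proof rests on an extremal principle in the exterior algebra. If a unit vector $\psi$ maximizes a linear functional of $\psi\wedge\psi\wedge\psi$, then its cumulants have bounded flattenings. A Gram representation of time ordering transfers this fact to trace moments.

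As an application, for every fixed even $k$ we determine the expected ground state energy of the SYK model on an arbitrary weighted $k$-uniform hypergraph, up to a polylogarithmic factor. The answer is a maximum over fractional matchings.
\end{abstract}

\section{Introduction}
This paper concerns the spectral edge of fermionic Hamiltonians with arbitrary couplings. Let $n\geq k\geq2$ be even, and let $\gamma_1,\dots,\gamma_n$ be Majorana operators, so that $\gamma_i^*=\gamma_i$ and $\gamma_i\gamma_j+\gamma_j\gamma_i=2\delta_{ij}\Id$. For $S=\{i_1<\dots<i_d\}$ write $\gamma_S:=\gamma_{i_1}\cdots\gamma_{i_d}$. When $d$ is even, $\Gamma_S:=\ii^{d/2}\gamma_S$ is Hermitian. A \emph{fermionic Hamiltonian of degree at most $k$} is an operator
\begin{equation}\label{eq:H}
H=\Gamma(h):=\sum_{|S|\leq k,\ |S|\text{ even}}h_S\Gamma_S,\qquad h_S\in\R.
\end{equation}
We regard $k$ as fixed. Throughout, $C_k$ denotes a constant that depends only on $k$ and may change from line to line, and logarithms are to base $2$.

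The case $k=4$ contains the electronic structure Hamiltonians of quantum chemistry. Independent Gaussian couplings on all $k$-sets give the Sachdev--Ye--Kitaev (SYK) model~\cite{SY93,Kit15}. With the normalization $\E H^2=\Id$, Basu, Kothari and Midha~\cite{BKM26} proved that its expected norm is $(1+o(1))\sqrt{2n}/k$ for $1\ll k\ll\sqrt n$, and He~\cite{He26} found the spectral edge for fixed $k$. See also~\cite{BKNPW26}. The authors of~\cite{BKM26} extend their formula to random hypergraphs, and they show by example that it fails on general ones. So one is led to ask what determines the norm when neither the hypergraph nor the couplings are random.

\paragraph{The Norm of a Few-Body Hamiltonian:} For qubits this question has a classical answer. By an argument going back to Lieb~\cite{Lie73,HM17,BGKT19}, product states attain a constant fraction of the norm of every $k$-local Hamiltonian. The order of magnitude of the norm is therefore the value of a polynomial optimization problem, and it has a short classical witness.

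The natural fermionic analogue of a product state is a Gaussian state. Gaussian states are optimal for $k=2$, and they give constant-factor approximations for certain sparse Hamiltonians~\cite{HSHT23}. On the quartic SYK model, however, they reach only energy $O(1)$~\cite{HTS21}, while efficient quantum algorithms reach $\Omega(\sqrt n)$~\cite{HO22,BCD24}. Hastings and O'Donnell~\cite{HO22} stress that in such strongly interacting cases one may have no classical witness even for an approximation of the optimum.

The general worst-case guarantees in the literature lose a power of $n$. For $k=4$, Bravyi, Gosset, K\"onig and Temme~\cite{BGKT19} obtain the ratio $O(n\log n)$. Parekh~\cite{Par26} recently showed, also for $k=4$, that the largest eigenvalue exceeds the best Gaussian energy by at most $O(\sqrt n)\|h\|_2$.

\paragraph{Our Work} We give a classical formula for the norm that is accurate up to logarithms, for every fixed $k$ and all couplings. We view $h=\sum_Sh_Se_S$ as an element of the exterior algebra on $n$ generators, which we call a \emph{form}. We write $(f,g):=\sum_Sf_Sg_S$, and $\|f\|$ for the Euclidean norm.

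\begin{definition}[Clusters]\label{def:val}
For a homogeneous form $\kappa$ of degree $d\geq2$, let
\[
\|\kappa\|_\flat:=\max_{1\leq a\leq d-1}\ \Big\|\big((\kappa,e_A\wedge e_B)\big)_{|A|=a,\,|B|=d-a}\Big\|_{\op}
\]
be the largest spectral norm of a matrix flattening of $\kappa$. A \emph{cluster} is a real homogeneous form $\kappa$ of positive even degree with $\|\kappa\|_\flat\leq1$. Define
\[
\val(h):=\max\big\{\,|(h,\kappa_1\wedge\dots\wedge\kappa_r)|\ :\ r\geq0,\ \kappa_1,\dots,\kappa_r\text{ are clusters}\,\big\}.
\]
\end{definition}

\begin{theorem}[Operator Norm of a Fermionic Hamiltonian (see Theorems~\ref{thm:upper} and~\ref{thm:lower})]\label{thm:main}
For every Hamiltonian $H=\Gamma(h)$ as in \eqref{eq:H},
\[
\frac{\val(h)}{C_k\log^{k/2}n}\ \leq\ \|H\|_{\op}\ \leq\ C_k\log^{k/2}n\cdot\val(h).
\]
\end{theorem}

\begin{remark}
\begin{enumerate}[(1)]
\item Clusters of degree $2$ are exactly the covariance matrices of Gaussian states, so their products describe mean-field energy. A single cluster of degree $k$ describes energy of SYK type. The theorem says that, up to logarithms, products of these two mechanisms account for the norm of every Hamiltonian.
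\item A cluster has $\|\kappa\|\leq\sqrt n$, so $r$ factors contribute at most $C_kn^{r/2}\|h\|$. A product of $r$ SYK Hamiltonians on disjoint sets of $n/r$ modes has norm of this order.
\item It is not enough to bound the flattening with $a=1$. Split the modes into disjoint triples, and let $f$ and $g$ be the normalized sums of $e_T$ over the first and the second half of the triples. Then $h=f\wedge g$ has $\|\Gamma(h)\|_{\op}=1$, although the first flattening of $\sqrt{n/6}\,h$ is a contraction.
\item By duality, the form $\sum_{|S|=k}\Tr(\rho\Gamma_S)e_S$ of \emph{any} state $\rho$ is $C_k\log^{k/2}n$ times a convex combination of products of clusters.
\item The theorem concerns the norm, which is the larger of the two spectral edges in absolute value. It does not estimate each edge separately. We do not know whether the logarithms are needed, and we do not recover the sharp constants of~\cite{BKM26,He26}.
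\end{enumerate}
\end{remark}

\paragraph{Classical Witnesses} One can check in polynomial time whether a form is a cluster. This gives the following consequence.

\begin{theorem}[Polylogarithmic Approximation is in $\mathsf{NP}$]\label{thm:np}
For every even $k$ there is $C_k$ such that the following promise problem is in $\mathsf{NP}$. Given $H$ as in \eqref{eq:H} with rational coefficients, accept if $\|H\|_{\op}\geq C_k\log^kn$, and reject if $\|H\|_{\op}\leq1$.
\end{theorem}

Thus this problem is not $\mathsf{QMA}$-hard unless $\mathsf{QMA}=\mathsf{NP}$. For $k\geq6$ one should not expect to find the witness efficiently. Such Hamiltonians encode cubic polynomials on the Boolean cube, whose maxima are hard to approximate within any polylogarithmic factor unless $\mathsf{NP}$ has quasipolynomial-time algorithms~\cite{HV04}.

\paragraph{States that Reach the Norm} The lower bound in Theorem~\ref{thm:main} comes from explicit states. We take at most $k/2$ maximally entangled pairs of systems, evolve one half of each pair for a short time, and mix all the systems on a beam splitter.

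\begin{theorem}[A Universal Variational Family]\label{thm:states}
For every $H$ as in \eqref{eq:H}, there is a quantum circuit of size $n^{O(k)}$ whose output $\rho$ satisfies $|\Tr(\rho H)|\geq\|H\|_{\op}/(C_k\log^kn)$.
\end{theorem}

\paragraph{The SYK Model on an Arbitrary Hypergraph} For independent random couplings, the formula becomes combinatorial. A \emph{fractional $d$-matching} is a function $w\geq0$ on the $d$-subsets of $[n]$ with $\sum_{B\ni i}w(B)\leq1$ for all $i$. Given real weights $(a_S)_{|S|=k}$, let $a(B_1,\dots,B_r)$ equal $a_{B_1\cup\dots\cup B_r}$ if the sets $B_j$ are disjoint, and $0$ otherwise. Define
\begin{equation}\label{eq:m}
\sfm(a):=\max\ \sum_{B_1}\Big(\sum_{B_2,\dots,B_r}a(B_1,\dots,B_r)^2\prod_{j=1}^rw_j(B_j)\Big)^{1/2}.
\end{equation}
The maximum is over positive even integers $d_1,\dots,d_r$ with sum $k$ and over fractional $d_j$-matchings $w_j$.

\begin{theorem}[Ground State Energy on Any Weighted Hypergraph]\label{thm:random}
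Let $H=\sum_{|S|=k}a_Sg_S\Gamma_S$, where the $a_S$ are arbitrary reals and the $g_S$ are independent standard Gaussians. Then
\[
\frac{\sfm(a)}{C_k\log^kn}\ \leq\ \E\lambda_{\max}(H)\ \leq\ \E\|H\|_{\op}\ \leq\ C_k\log^{2k}n\cdot\sfm(a).
\]
\end{theorem}

For a regular hypergraph with equal weights and $\sum_Sa_S^2=1$, the choice $r=1$ gives $\sqrt{n/k}$, which is the SYK order of growth. For a classical spin glass in the commuting variables $\ii\gamma_{2i-1}\gamma_{2i}$, taking every $w_j$ to be this pairing gives a constant multiple of the familiar sum of local field strengths.

\section{Technical Overview}
Most of the work is in the upper bound. Suppose that $h$ is homogeneous of degree $k$.

\paragraph{From Trace Moments to Wedge Products.} Up to a constant, $\|H\|_{\op}$ is bounded by the norm of the creation operator $x\mapsto h\wedge x$. As in~\cite{BKM26}, we compute a trace moment of order about $n$ inside an auxiliary Fock space. Here there is no disorder to average over. Instead, we give each factor in the trace its own copy of the modes, and we encode the order of the factors in the overlaps between the copies. The moment then becomes an inner product of two long wedge products. This is the Gram representation used in constructive fermionic field theory. The cost of representing time ordering in this way is well known (see~\cite{PS08}), and it is the only source of logarithms in our upper bound.

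\paragraph{The Key Idea: Maximize over Cubes.} It remains to show that a product of $N$ isometric copies of $h$ has Euclidean norm at most $(C_k\val(h))^N$. We do this by changing the norm. For a linear functional $\ell$ on even forms, put
\[
\|\ell\|_\star:=\max_{\psi\text{ even},\ \|\psi\|=1}|\ell(\psi\wedge\psi\wedge\psi)|.
\]
In degree $kN$ this costs only a factor $3^{kN/2}$, which is a constant for each copy of $h$. Multiplication by a form is controlled in the new norm by the expectation of that form in maximizers $\psi$.

Maximizers turn out to be very regular. An even form can be moved freely from one factor of $\psi\wedge\psi\wedge\psi$ to another. If some observable fluctuated strongly in $\psi$, we could therefore tilt all three factors in the same direction and increase $|\ell|$. Three factors are needed for this: with two, the gain from tilting would at best offset the cost of normalizing $\psi$. The outcome is a dimension-free variance bound that holds for all observables at once. By induction on the degree, every cumulant of $\psi$ has bounded flattenings. The expectation of a copy of $h$ is a sum of products of cumulants, and so it is at most $C_k\val(h)$.

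\paragraph{The Lower Bound.} Evolving half of a maximally entangled state under $\Gamma(\kappa)$ creates correlations proportional to $\kappa$, to first order in time. This adapts the construction of Hastings and O'Donnell~\cite{HO22}. For general $h$ we cannot show that the higher orders are small. We show instead that the energy is close to a polynomial of degree $O(\log n)$ in the time. A polynomial of low degree with a large derivative must be large somewhere. The same principle drives the polynomial method of~\cite{CGTV24}.

\paragraph{Relation to Gaussian chaos.} Definition~\ref{def:val} resembles Lata{\l}a's moment formula for Gaussian chaos~\cite{Lat06}, which ranges over partitions of the tensor indices and has a Euclidean constraint on each block. Here only even blocks occur, and the constraints are spectral. Theorem~\ref{thm:random} is a many-body relative of the norm estimates for nonhomogeneous random matrices in~\cite{LHY18}.

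\section{Preliminaries}
\paragraph{Forms} Let $\Lambda_D$ be the exterior algebra of $\C^D$, with orthonormal basis $(e_S)_{S\subseteq[D]}$. From now on we often write $fg$ for $f\wedge g$. Even forms commute with all forms. The Hermitian inner product $\langle\cdot,\cdot\rangle$ is antilinear in its first argument, while $(f,g)=\sum_Sf_Sg_S$ is bilinear. A linear map $A:\C^n\to\C^D$ extends to an algebra homomorphism $A_*$. It satisfies $(A_*f,g)=(f,A^\top_*g)$, and $\|A_*f\|\leq\|A\|_{\op}^d\|f\|$ in degree $d$. Hence $\|A^\top_*\kappa\|_\flat\leq\|A\|_{\op}^d\|\kappa\|_\flat$ in degree $d$.

Let $\sfc^*(f)$ be the operator $x\mapsto fx$, and let $\sfc(f)$ be its adjoint. Write $\partial_J:=\sfc(e_J)$ and $\partial_i:=\sfc(e_i)$. For $f$ of degree $d$,
\begin{equation}\label{eq:count}
\sum_{|J|=j}\|\partial_Jf\|^2=\binom dj\|f\|^2.
\end{equation}
By Cauchy--Schwarz, multiplication of forms of degrees $a$ and $b$, viewed as a linear map $\mu_{a,b}$ on the Hilbert tensor product, satisfies
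\begin{equation}\label{eq:mult}
\|\mu_{a,b}\|_{\op}\leq\binom{a+b}a^{1/2}.
\end{equation}
In particular, if $h_d\neq0$ is the part of $h$ of degree $d\geq2$, then $2^{-d/2}h_d/\|h_d\|$ is a cluster. Also, every cluster has $\|\partial_i\kappa\|\leq1$ for all $i$. We conclude that
\begin{equation}\label{eq:easy}
\|h\|\leq C_k\val(h),\qquad\text{and}\qquad\|\kappa\|\leq\sqrt n\ \text{ for every cluster }\kappa.
\end{equation}

\paragraph{Majorana Operators} We write $\tr$ for the normalized trace. The map $f\mapsto\gamma(f):=\sum_Sf_S\gamma_S$ identifies $\Lambda_n$ isometrically with the algebra generated by the $\gamma_i$, under the inner product $\tr(X^*Y)$. On this space we have $2n$ Majorana operators
\begin{equation}\label{eq:LR}
\gamma_i=\partial_i^*+\partial_i,\qquad\gamma_i'=\ii(\partial_i^*-\partial_i).
\end{equation}
The first is left multiplication by $\gamma_i$. The second sends $X$ to $\ii X\gamma_i$ if $X$ is even, and to $-\ii X\gamma_i$ if $X$ is odd. Since $n$ is even, $\|\gamma(f)\|_{\op}$ is the same in every representation.

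\paragraph{Standard Facts} We use the following three results.

\begin{fact}[Wick's theorem; see {\cite[Section~5.2]{BR97}} for background]\label{fact:wick}\leavevmode
\begin{enumerate}[(1)]
\item If all terms of $F$ have degree congruent to $d$ modulo $2$, then
\[
\sfc(F)\sfc^*(F)=\sum_J(-1)^{d-|J|}\,\sfc^*(\partial_JF)\,\sfc(\partial_JF).
\]
\item Let $\omega$ be either $\tr$ or the vacuum expectation $\langle1,\cdot\,1\rangle$ on operators on $\Lambda_D$. Let $o_1,\dots,o_{2m}$ be linear combinations of the $\partial_i$ and $\partial_i^*$. Then $\omega(o_1\cdots o_{2m})$ is the Pfaffian of the antisymmetric matrix with entries $\omega(o_xo_y)$ for $x<y$.
\end{enumerate}
\end{fact}

Part (1) is normal ordering with the relations $\partial_i\partial_j^*=\delta_{ij}-\partial_j^*\partial_i$, where $J$ is the set of contracted modes.

\begin{fact}[Bernstein's inequality {\cite[Section~5.1]{BE95}}]\label{fact:bernstein}
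A complex polynomial $P$ of degree at most $p$ satisfies $|P'(0)|\leq(p/\tau)\max_{s\in[-\tau,\tau]}|P(s)|$ for every $\tau>0$.
\end{fact}

\begin{fact}[Rademacher series {\cite[Theorem~4.1.1]{Tro15}}]\label{fact:rademacher}
For $D_1\times D_2$ matrices $Y_l$ and independent uniform signs $\varepsilon_l$, we have $\E\|\sum_l\varepsilon_lY_l\|_{\op}\leq\sqrt{2v\ln(D_1+D_2)}$, where $v:=\max\{\|\sum_lY_lY_l^*\|_{\op},\|\sum_lY_l^*Y_l\|_{\op}\}$.
\end{fact}

\section{Coherent Forms}
In this section we bound long wedge products. No constant depends on the dimension $D$.

\begin{definition}
For an even unit vector $\psi\in\Lambda_D$, put $\varphi_\psi(f):=\langle\psi,f\psi\rangle$. We call $\psi$ \emph{coherent} if
\begin{equation}\label{eq:coherent}
\|\sfc(f)\psi\|\leq\tfrac12\|f\psi\|\qquad\text{for every even $f$ with }\varphi_\psi(f)=0.
\end{equation}
\end{definition}

The name comes from bosonic coherent states, for which the left side would vanish.

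\subsection{Maximizers are Coherent}
For a linear functional $\ell$ on the even forms, recall that $\|\ell\|_\star$ is the maximum of $|\ell(\psi^3)|$ over even unit vectors $\psi$. For an even form $g$, write $\ell_g(x):=\ell(gx)$.

\begin{lemma}[Extremal Principle]\label{lem:max}
Suppose that $\psi$ attains $\|\ell\|_\star>0$. Then $\psi$ is coherent, and $\ell(g\psi^3)=\ell(\psi^3)\varphi_\psi(g)$ for all even $g$.
\end{lemma}
\begin{proof}
Normalize $\ell(\psi^3)=1$. For even $x\perp\psi$ and all $z\in\C$, maximality gives
\[
\big|1+3z\,\ell(x\psi^2)+3z^2\ell(x^2\psi)+z^3\ell(x^3)\big|\leq(1+|z|^2\|x\|^2)^{3/2}.
\]
Let $z\to0$ along arbitrary rays. At first order we get $\ell(x\psi^2)=0$, and hence
\begin{equation}\label{eq:first}
\ell(u\psi^2)=\langle\psi,u\rangle\qquad\text{for every even }u.
\end{equation}
Taking $u=g\psi$ proves the second claim. At second order we get $|\ell(x^2\psi)|\leq\frac12\|x\|^2$. Applying $4xy=(x+y)^2-(x-y)^2$ to unit vectors and rescaling, we obtain
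\begin{equation}\label{eq:second}
|\ell(xy\psi)|\leq\tfrac12\|x\|\|y\|\qquad\text{for all even }x,y\perp\psi.
\end{equation}
Now let $f$ be even with $\varphi_\psi(f)=0$. Both $x:=\sfc(f)\psi$ and $y:=f\psi$ are even and orthogonal to $\psi$. Since $xy\psi=(fx)\psi^2$, equation \eqref{eq:first} gives $\ell(xy\psi)=\langle\psi,fx\rangle=\|x\|^2$. By \eqref{eq:second}, $\|x\|\leq\frac12\|y\|$.
\end{proof}

The next lemma is an instance of the theorem of Bohnenblust and Karlin~\cite{BK55} that the numerical radius controls the norm. We include the short proof.

\begin{lemma}[Multiplier Bound]\label{lem:multiplier}
Let $g$ be even with no constant term. Suppose that $|\varphi_\psi(g)|\leq w$ for all coherent $\psi$, where $w>0$. Then $\|\ell_g\|_\star\leq4w\|\ell\|_\star$ for every $\ell$.
\end{lemma}
\begin{proof}
Let $|z|=1/(2w)$. Evaluating at a maximizer for $\ell$ and using Lemma~\ref{lem:max} gives $\|\ell_{1-zg}\|_\star\geq\frac12\|\ell\|_\star$, for every $\ell$. Since $g$ is nilpotent, $1-zg$ is invertible. Applying the last inequality to $\ell_{(1-zg)^{-1}}$ gives $\|\ell_{(1-zg)^{-1}}\|_\star\leq2\|\ell\|_\star$. Finally, $g$ is the average of $z^{-1}(1-zg)^{-1}$ over the circle $|z|=1/(2w)$, and the triangle inequality finishes the proof.
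\end{proof}

\subsection{Cumulants of a Coherent Form}
Fix a coherent $\psi$ and write $\varphi:=\varphi_\psi$. Its \emph{moment form} is $M:=\sum_S\varphi(e_S)e_S$, so that $\varphi(f)=(M,f)$. This form is even and has constant term $1$. Hence $M=\exp(\kappa)$ for a unique even form $\kappa$ with no constant term. The homogeneous parts $\kappa^{(2)},\kappa^{(4)},\dots$ of $\kappa$ are the \emph{cumulants} of $\psi$.

We use the Wick polynomials associated with these cumulants; see~\cite{LM16} for their commutative version. Define a linear map $W$ by
\[
(x,Wf)=(M^{-1}x,f)\qquad\text{for all }x,f.
\]
The map $W$ preserves parity and fixes constants. It commutes with every $\partial_J$, because $M^{-1}$ commutes with $e_J$. Moreover $\varphi(Wf)=(1,f)$, which vanishes when $f$ is homogeneous of positive degree.

\begin{lemma}[Variance Bound]\label{lem:variance}
There are constants $\alpha_d$, depending only on $d$, such that every homogeneous $f$ of degree $d$ satisfies
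\[
\max\big\{\|(Wf)\psi\|^2,\ \|\sfc(Wf)\psi\|^2\big\}\leq\alpha_d\|f\|^2.
\]
\end{lemma}
\begin{proof}
We induct on $d$, starting with $\alpha_0=1$. Let $d\geq1$ and $F:=Wf$. Take the expectation of Fact~\ref{fact:wick}(1) in $\psi$ and move the term $J=\emptyset$ to the left. By the inductive hypothesis and \eqref{eq:count},
\[
\|F\psi\|^2-(-1)^d\|\sfc(F)\psi\|^2\leq\sum_{J\neq\emptyset}\|\sfc(W\partial_Jf)\psi\|^2\leq\sum_{j=1}^d\binom dj\alpha_{d-j}\|f\|^2.
\]
If $d$ is odd, the left side is the sum of the two quantities we wish to bound. If $d$ is even, then $\varphi(F)=0$, so \eqref{eq:coherent} gives $\|\sfc(F)\psi\|^2\leq\frac14\|F\psi\|^2$. In both cases we may take $\alpha_d:=\frac43\sum_{j\geq1}\binom dj\alpha_{d-j}$.
\end{proof}

\begin{proposition}[Cumulants have Bounded Flattenings]\label{prop:cumulants}
For every coherent $\psi$ and every even $d\geq2$, we have $\|\kappa^{(d)}\|_\flat\leq C_d$.
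\end{proposition}
\begin{proof}
Work in $\Lambda_{2D}$, with generators $e_i'$ and $e_i''$, and write $f'$ and $f''$ for the two copies of a form $f$. Let $\Delta$ be the homomorphism given by $e_i\mapsto e_i'+e_i''$, so that $(\Delta x,f'g'')=(x,fg)$. Define
\[
\Theta:=\Delta\kappa-\kappa'-\kappa'',\qquad Q:=\exp(\Theta)=(M^{-1})'(M^{-1})''\,\Delta M.
\]
We view the component $Z_{a,b}$ of bidegree $(a,b)$ of a form $Z\in\Lambda_{2D}$ as the matrix with entries $(Z,e_A'e_B'')$, where $|A|=a$ and $|B|=b$. For $a,b\geq1$, the matrix $\Theta_{a,b}$ is exactly the corresponding flattening of $\kappa^{(a+b)}$.

By the definition of $W$,
\[
(Q,f'g'')=\big(\Delta M,(Wf)'(Wg)''\big)=\varphi\big((Wf)(Wg)\big)=\big\langle\sfc(Wf)\psi,(Wg)\psi\big\rangle.
\]
Lemma~\ref{lem:variance} therefore gives $\|Q_{a,b}\|_{\op}\leq\sqrt{\alpha_a\alpha_b}$.

If $Y$ and $Z$ have bidegrees $(a_1,b_1)$ and $(a_2,b_2)$, then the matrix of $YZ$ is $\pm\mu_{a_1,a_2}(Y\otimes Z)\mu_{b_1,b_2}^\top$. When the total degree is at most $d$, \eqref{eq:mult} gives $\|YZ\|_{\op}\leq2^{d/2}\|Y\|_{\op}\|Z\|_{\op}$. Now
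\[
\Theta=\sum_{l\geq1}\frac{(-1)^{l-1}}l(Q-1)^l.
\]
For $a+b=d$, this expresses $\Theta_{a,b}$ as a sum of at most $C_d$ products, each of at most $d$ components of $Q$ of degree at most $d$. Hence $\|\Theta_{a,b}\|_{\op}\leq C_d$.
\end{proof}

\subsection{A Bound on Long Wedge Products}
\begin{proposition}\label{prop:product}
Let $h\in\Lambda_n$ be real and homogeneous of even degree $d\geq2$. For any linear maps $A_1,\dots,A_N:\C^n\to\C^D$ of norm at most $R$,
\[
\Big\|\prod_{t=1}^N(A_t)_*h\Big\|\leq\big(C_dR^d\val(h)\big)^N.
\]
\end{proposition}
\begin{proof}
We may assume that $h\neq0$ and $R>0$. Let $\psi$ be coherent and let $\|A\|_{\op}\leq R$. Expanding $M=\exp(\kappa)$ gives
\[
\varphi_\psi(A_*h)=\sum_{r\geq1}\frac1{r!}\sum_{d_1+\dots+d_r=d}\Big(h,\ \prod_{j=1}^rA^\top_*\kappa^{(d_j)}\Big).
\]
By Proposition~\ref{prop:cumulants}, the real and imaginary parts of $A^\top_*\kappa^{(d_j)}$ are each $C_dR^{d_j}$ times a cluster. Hence $|\varphi_\psi(A_*h)|\leq w:=C_dR^d\val(h)$.

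Let $P:=\prod_t(A_t)_*h$ and $\ell:=\langle P,\cdot\rangle$. For $|S|=dN$, the coefficient $(\psi^3)_S$ is a signed sum of $3^{dN}$ terms $\psi_{S_1}\psi_{S_2}\psi_{S_3}$, one for each ordered partition of $S$ into three sets. By Cauchy--Schwarz, the part of $\psi^3$ of degree $dN$ has norm at most $3^{dN/2}\|\psi\|^3$. Thus $\|\ell\|_\star\leq3^{dN/2}\|P\|$. Applying Lemma~\ref{lem:multiplier} once for each factor of $P$, we get
\[
\|P\|^2=\ell_P(1^3)\leq\|\ell_P\|_\star\leq(4w)^N\,3^{dN/2}\|P\|.\qedhere
\]
\end{proof}

\section{Operator Norm of a Fermionic Hamiltonian}
\subsection{The Upper Bound}
We first write a trace moment as an inner product of wedge products.

\begin{lemma}[Trace Moments]\label{lem:trace}
Let $h\in\Lambda_n$ be homogeneous of even degree, and let $N=2^L$. There are $D$ and linear maps $A_t,B_t:\C^n\to\C^D$ of norm at most $\sqrt{L+2}$ such that
\[
\tr\Big(\big(\sfc(h)\sfc^*(h)\big)^N\Big)=\Big\langle\prod_{s=1}^N(A_s)_*h,\ \prod_{t=1}^N(B_t)_*h\Big\rangle.
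\]
\end{lemma}
\begin{proof}
Let $G_{st}:=\frac12$ for $s\leq t$ and $G_{st}:=-\frac12$ for $s>t$. With $I$ ranging over the dyadic subintervals of $[N]$ of length at least $2$, we have
\[
G_{st}=-\tfrac12+\mathbf 1[s=t]+\sum_I\mathbf 1[s\text{ is in the left half of }I]\,\mathbf 1[t\text{ is in the right half of }I].
\]
Each point lies in $L$ such intervals. So $G_{st}=\langle v_s,u_t\rangle$ for real vectors of squared norm at most $L+2$. Set $A_sx:=v_s\otimes x$ and $B_tx:=u_t\otimes x$.

After expanding $h$ on both sides, it suffices to show that for all sets $S_t,T_t$ of even size,
\[
\tr\prod_{t=1}^N\sfc(e_{S_t})\sfc^*(e_{T_t})=\Big\langle1,\ \prod_{s=1}^N\sfc\big((A_s)_*e_{S_s}\big)\prod_{t=1}^N\sfc^*\big((B_t)_*e_{T_t}\big)\,1\Big\rangle.
\]
Both sides are Pfaffians by Fact~\ref{fact:wick}(2). On the left, the only nonzero two-point functions are $\tr(\partial_i\partial_i^*)=\tr(\partial_i^*\partial_i)=\frac12$. Reorder the rows and columns of this Pfaffian so that all the annihilation operators come first. This moves blocks of even length, so the Pfaffian does not change. By antisymmetry, the entry between $i\in S_s$ and $j\in T_t$ is now $G_{st}\delta_{ij}$. On the right, the corresponding entry is $\langle A_se_i,B_te_j\rangle=G_{st}\delta_{ij}$. Entries between two operators of the same kind vanish on both sides, so the two matrices agree.
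\end{proof}

\begin{theorem}[Upper Bound]\label{thm:upper}
For every $H=\Gamma(h)$ as in \eqref{eq:H}, we have $\|H\|_{\op}\leq C_k\log^{k/2}n\cdot\val(h)$.
\end{theorem}
\begin{proof}
Products of clusters are homogeneous, so $\val(h)=\max_d\val(h_d)$. By the triangle inequality, we may assume that $h$ is homogeneous of degree $d$ with $2\leq d\leq k$.

By \eqref{eq:LR}, $\partial_i^*=(\gamma_i-\ii\gamma_i')/2$. So $\sfc^*(h)$ is $2^{-d}\gamma(h)$ plus even monomials that contain at least one $\gamma_i'$. Conjugation by $\gamma_i'$ negates the even monomials containing $\gamma_i'$ and fixes the others. Averaging over these conjugations gives $\|H\|_{\op}=\|\gamma(h)\|_{\op}\leq2^d\|\sfc^*(h)\|_{\op}$.

Choose $N=2^L$ with $n\leq N<2n$. The space $\Lambda_n$ has dimension $2^n$. By Lemma~\ref{lem:trace}, Cauchy--Schwarz and Proposition~\ref{prop:product},
\[
\|\sfc^*(h)\|_{\op}^{2N}\leq2^n\tr\Big(\big(\sfc(h)\sfc^*(h)\big)^N\Big)\leq2^n\big(C_d(L+2)^{d/2}\val(h)\big)^{2N}.
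\]
Taking $2N$-th roots proves the theorem.
\end{proof}

\subsection{The Lower Bound}
\begin{definition}[Trial States]\label{def:trial}
Fix clusters $\kappa_1,\dots,\kappa_r$ of total degree at most $k$, times $s\in[-1,1]^r$, and a point $(x,y)$ in the unit ball of $\R^{2r}$. Take $r+1$ independent fermionic registers. Register $0$ consists of $n$ modes $\gamma_i^{(0)}$ in the maximally mixed state. Register $j\geq1$ is a copy of the $2n$ modes in \eqref{eq:LR}, in the even pure state given by the unit vector $U_j:=\exp(\ii s_j\Gamma(\kappa_j))$. The \emph{trial state} $\rho$ is the reduced state of the $n$ Majorana modes
\[
\widetilde\gamma_i:=\sqrt{1-|x|^2-|y|^2}\;\gamma_i^{(0)}+\sum_{j=1}^r\big(x_j\gamma_i^{(j)}+y_j\gamma_i'^{(j)}\big).
\]
\end{definition}

We begin with one register. For a cluster $\kappa$ of degree $d$ and $U:=\exp(\ii s\Gamma(\kappa))$, define the even form
\[
M(s;x,y):=\sum_S\Big\langle U,\ \prod_{i\in S}(x\gamma_i+y\gamma_i')\,U\Big\rangle e_S.
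\]
Let $m(s)$ be the coefficient of $x^{d-1}y$ in $M(s;x,y)$. It is a form of degree $d$.

\begin{lemma}\label{lem:register}
We have $m'(0)=2d\zeta\kappa$ for some $\zeta\in\C$ with $|\zeta|=1$. Moreover, there is $b_d\geq1$, depending only on $d$, such that for all real $s$ and all integers $p\geq1$,
\[
\|m(s)\|\leq\sqrt{dn},\qquad\|m^{(p)}(s)\|\leq\sqrt{dn}\,\big(b_dp^{d/2}\big)^p.
\]
\end{lemma}
\begin{proof}
Write $K:=\Gamma(\kappa)$. For $f$ of degree $d$, moving the single primed operator to the front gives
\begin{equation}\label{eq:ms}
(f,m(s))=\sum_i\langle U,\gamma_i'\gamma(\partial_if)U\rangle=-\ii\sum_i\tr\big(\gamma(\partial_if)\,U\gamma_iU^*\big).
\end{equation}
The $p$-th derivative of $U\gamma_iU^*$ is $\ii^pU\ad_K^p(\gamma_i)U^*$, where $\ad_K:=[K,\cdot]$. We have $\ad_K(\gamma_i)=-2\ii^{d/2}\gamma(\partial_i\kappa)$. Also $\sum_i\tr(\gamma(\partial_if)\gamma(\partial_i\kappa))=\pm d\,(f,\kappa)$, with a sign depending only on $d$. This proves the formula for $m'(0)$.

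By \eqref{eq:count}, $\sum_i\|\partial_if\|\leq\sqrt{dn}\,\|f\|$. So \eqref{eq:ms} and Cauchy--Schwarz give
\[
\|m^{(p)}(s)\|\leq\sqrt{dn}\,\max_i\|\ad_K^p(\gamma_i)\|\qquad(p\geq0),
\]
where the last norm is the Euclidean norm on $\Lambda_n$. It remains to bound it.

Expanding $\gamma_i=\partial_i^*+\partial_i$ shows that left multiplication by $\gamma(\kappa)$ equals $\sum_{a=0}^d(-1)^{\binom a2}L_a$, where
\[
L_a:=\sum_{|A|=a,\ |B|=d-a}(\kappa,e_Be_A)\,\partial_B^*\partial_A.
\]
The operator $L_a$ collects the products $\gamma_S\gamma_T$ with $|S\cap T|=a$. For even $|S|$, the monomials $\gamma_S$ and $\gamma_T$ commute if $a$ is even and anticommute if $a$ is odd. Thus $\ad_K=2\ii^{d/2}\sum_{a\text{ odd}}(-1)^{\binom a2}L_a$. In particular, the terms $a=0$ and $a=d$ do not occur.

If $Y$ and $Z$ have degree at most $q$ and $a$ is odd, then $\|\kappa\|_\flat\leq1$ and \eqref{eq:count} give
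\[
|\langle Y,L_aZ\rangle|\leq\Big(\sum_{|B|=d-a}\|\partial_BY\|^2\Big)^{1/2}\Big(\sum_{|A|=a}\|\partial_AZ\|^2\Big)^{1/2}\leq q^{d/2}\|Y\|\|Z\|.
\]
All of $\gamma_i,\ad_K(\gamma_i),\dots,\ad_K^p(\gamma_i)$ have degree at most $2pd$. Hence $\|\ad_K^p(\gamma_i)\|\leq(d(2pd)^{d/2})^p$, as required.
\end{proof}

\begin{theorem}[Lower Bound]\label{thm:lower}
For every $H=\Gamma(h)$ as in \eqref{eq:H}, some trial state $\rho$ satisfies
\[
\|H\|_{\op}\geq|\Tr(\rho H)|\geq\frac{\val(h)}{C_k\log^{k/2}n}.
\]
\end{theorem}
\begin{proof}
We may assume that $h\neq0$. Let $\kappa_1,\dots,\kappa_r$ attain $\val(h)$, with degrees $d_j$, so that $\sum_jd_j\leq k$. If $r=0$, the maximally mixed state works, so assume $r\geq1$. Let $M_j$ and $m_j$ be the forms associated with $\kappa_j$. Let $\mathcal E$ be the largest value of $|\Tr(\rho H)|$ over the trial states built from these clusters.

Expand $\widetilde\gamma_S$ and sort its factors by register. Factors with different indices $i$ anticommute, so the signs are those of the wedge product. The registers are independent and even, and register $0$ contributes $1$. Therefore
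\[
\sum_S\Tr(\rho\,\gamma_S)\,e_S=\prod_{j=1}^rM_j(s_j;x_j,y_j).
\]
For fixed $s$, the energy $\Tr(\rho H)$ is thus a polynomial of degree at most $k$ in the $2r\leq k$ variables $(x,y)$. Its coefficient of $\prod_jx_j^{d_j-1}y_j$ is $(h,\prod_jm_j(s_j))$, up to a phase. All norms on this space of polynomials are equivalent, so
\begin{equation}\label{eq:coefficient}
\Big|\Big(h,\prod_jm_j(s_j)\Big)\Big|\leq C_k\mathcal E\qquad\text{for all }s\in[-1,1]^r.
\end{equation}

Let $p\geq2$, and put $\tau_j:=p^{1-d_j/2}/(e^2b_{d_j})\leq1$. Let $P_j$ be the Taylor polynomial of $m_j$ at $0$ of degree $p-1$. By Lemma~\ref{lem:register} and $p!\geq(p/e)^p$,
\[
\|m_j(s)-P_j(s)\|\leq\sqrt{kn}\,e^{-p}\qquad\text{for }|s|\leq\tau_j.
\]
On this interval, both $m_j$ and $P_j$ have norm at most $2\sqrt{kn}$. By \eqref{eq:mult}, replacing each $m_j$ by $P_j$ changes the left side of \eqref{eq:coefficient} by at most $C_kn^{k/4}e^{-p}\|h\|$.

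Now apply Fact~\ref{fact:bernstein} to $(h,\prod_jP_j(s_j))$, one variable at a time. We have $\prod_j(p/\tau_j)\leq C_kp^{k/2}$ and $P_j'(0)=2d_j\zeta_j\kappa_j$. Using \eqref{eq:easy} for the error term, we obtain
\[
\val(h)\leq\Big|\Big(h,\prod_jP_j'(0)\Big)\Big|\leq C_kp^{k/2}\big(\mathcal E+n^{k/4}e^{-p}\val(h)\big).
\]
Take $p$ to be a sufficiently large multiple of $\lceil\log n\rceil$, depending only on $k$. The last term then contributes at most $\frac12\val(h)$, and the theorem follows.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove Theorem~\ref{thm:main}.

\subsection{Witnesses and Circuits}
\begin{proof}[Proof of Theorem~\ref{thm:np}]
Let $T$ be an integer within a factor $2$ above the quantity $C_k\log^{k/2}n$ of Theorem~\ref{thm:main}. The witness is a list of at most $k/2$ rational homogeneous forms $\kappa_j$ of positive even degrees at most $k$. The verifier checks that $\Id-YY^\top\succeq0$ for each flattening $Y$ of each $\kappa_j$, and that $|(h,\prod_j\kappa_j)|>T$. This takes polynomial time. If $\|H\|_{\op}\leq1$, then $\val(h)\leq T$ and no witness is accepted.

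Conversely, take optimal clusters, halve them, and round their entries to multiples of $1/(C_kn^{2k})$. For $C_k$ large, \eqref{eq:mult} and \eqref{eq:easy} show that the rounded forms are clusters and achieve at least $2^{-k}\val(h)\geq2^{-k}\|H\|_{\op}/T$. So the verifier accepts whenever $\|H\|_{\op}>2^kT^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:states}]
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, some trial state has the required energy. We prepare it in the Jordan--Wigner encoding. The vector $U_j$ is the vacuum evolved for time at most $1$ under $\Gamma(\kappa_j)$, which is a sum of at most $n^k$ Pauli strings with coefficients in $[-1,1]$. A product formula simulates this evolution to error $\epsilon$ with $n^{O(k)}/\epsilon$ gates. A rotation of the modes, composed of $O(kn)$ two-mode rotations, then places the $\widetilde\gamma_i$ in the output register. It suffices to take $\epsilon$ to be a small multiple of $\log^{-k}n$.
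\end{proof}

\section{The SYK Model on an Arbitrary Hypergraph}
In this section $h=\sum_{|S|=k}a_Sg_Se_S$. By Theorem~\ref{thm:main}, it remains to estimate the supremum of a classical Gaussian process.

\begin{lemma}\label{lem:rand-upper}
$\E\val(h)\leq C_k\log^{k+1/2}n\cdot\sfm(a)$.
\end{lemma}
\begin{proof}
There are at most $C_k$ choices of degrees, so fix positive even $d_1,\dots,d_r$ with sum $k$. First consider nonzero forms $\sigma_j$ of degree $d_j$ with entries in $\{0,\pm1\}$, and let $F_j$ be their supports. Let $\|a\|_F$ be the Euclidean norm of the array $a(B_1,\dots,B_r)$ restricted to $F:=F_1\times\dots\times F_r$.

Each $k$-set has at most $C_k$ ordered partitions, so $(h,\prod_j\sigma_j)$ is a centered Gaussian of variance at most $C_k\|a\|_F^2$. There are at most $n^{C_kq}$ tuples with $\sum_j|F_j|=q$. Let $Z$ be the smallest number such that, for all tuples,
\begin{equation}\label{eq:Z}
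\Big|\Big(h,\prod_j\sigma_j\Big)\Big|\leq Z\Big(\sum_j|F_j|\Big)^{1/2}\|a\|_F.
\end{equation}
A union bound gives $\Pr(Z>t)\leq2\sum_{q\geq1}n^{C_kq}e^{-qt^2/C_k}$. Hence $\E Z\leq C_k\sqrt{\log n}$.

Fix a tuple. For $B\in F_j$, let $\beta_j(B)$ be the Euclidean norm of the slice $B_j=B$ of the restricted array, and let $R_j:=\sum_{B\in F_j}\beta_j(B)$. Sort $F_j$ by decreasing $\beta_j$, and let group $l$ consist of the elements with rank in $[2^l,2^{l+1})$. This group has at most $2^l$ elements, each with $\beta_j\leq2^{-l}R_j$.

The groups split $F$ into at most $C_k\log^rn$ boxes $F'$. Suppose that the largest group index of a box is $l$, and that it occurs in coordinate $j$. Then $\sum_i|F_i'|\leq r2^l$ and $\|a\|_{F'}^2\leq2^{-l}R_j^2$. Applying \eqref{eq:Z} to each box bounds $|(h,\prod_j\sigma_j)|$ by $C_kZ\log^rn\cdot\max_jR_j$.

Let $c_j>0$ be such that each $c_j^2\mathbf 1_{F_j}$ is a fractional matching. Placing coordinate $j$ first in \eqref{eq:m} shows that $c_1\cdots c_rR_j\leq\sfm(a)$. Therefore
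\begin{equation}\label{eq:flat}
\Big|\Big(h,\prod_jc_j\sigma_j\Big)\Big|\leq C_kZ\log^rn\cdot\sfm(a).
\end{equation}

Finally, let $\kappa$ be a cluster. Since $\|\partial_i\kappa\|\leq1$, the squares of its entries form a fractional matching. Expand the entries in binary as $\kappa=\sum_{l\geq0}2^{-l}\sigma^l$, where $\sigma^l$ has entries in $\{0,\pm1\}$ and $2^{-l}|\sigma^l_B|\leq|\kappa_B|$. Put $L:=\lceil k\log n\rceil$ and $c(l):=2^{-\min\{l,L\}}$. Then $B\mapsto c(l)^2|\sigma^l_B|$ is a fractional matching for every $l$, and $\sum_l2^{-l}/c(l)\leq L+2$. Expanding $r$ clusters in this way and applying \eqref{eq:flat} costs a further factor $(L+2)^r$. Since $2r\leq k$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:rand-lower}
$\E\val(h)\geq\sfm(a)/(C_k\log^{k/4}n)$.
\end{lemma}
\begin{proof}
Let $w_1,\dots,w_r$ attain \eqref{eq:m}. Color the vertices independently and uniformly with $r$ colors, and restrict $w_j$ to the sets all of whose vertices have color $j$. For each $B_1$, the inner sum $X$ in \eqref{eq:m} becomes a random variable $X'\leq X$ with $\E X'=r^{-k}X$. Hence $\E\sqrt{X'}\geq r^{-k}\sqrt X$. At the cost of a factor $r^k$, we may therefore assume that the $w_j$ are supported on disjoint sets of vertices.

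For $j\geq2$, let $\kappa_j:=\sum_B\varepsilon_B\sqrt{w_j(B)}\,e_B$, with independent uniform signs. For $B$ in the support of $w_1$, let $\xi_B:=(h,e_B\kappa_2\cdots\kappa_r)$. A set $S$ now determines its blocks. So, conditionally on the signs, the $\xi_B$ are independent centered Gaussians with the deterministic variances
\[
\sum_{B_2,\dots,B_r}a(B,B_2,\dots,B_r)^2\prod_{j\geq2}w_j(B_j).
\]
Define $\kappa_1$ in the same way, with $\varepsilon_B:=\operatorname{sign}(\xi_B)$, using a fair coin if $\xi_B=0$. All the signs are then independent and uniform, and they are independent of the magnitudes $|\xi_B|$. Moreover
\[
\Big(h,\prod_j\kappa_j\Big)=\sum_B\sqrt{w_1(B)}\,|\xi_B|,
\]
which has expectation at least $\sfm(a)/C_k$.

Each flattening of $\kappa_j$ is a Rademacher series $\sum_B\varepsilon_BY_B$. The matrices $\sum_BY_BY_B^*$ and $\sum_BY_B^*Y_B$ are diagonal, with entries $\sum_{B\supseteq A}w_j(B)\leq1$ for nonempty sets $A$. By Fact~\ref{fact:rademacher} and Markov's inequality, with probability at least $\frac12$ we have $\|\kappa_j\|_\flat\leq C_k\sqrt{\log n}$ for all $j$. This event depends only on the signs. On it, dividing each $\kappa_j$ by $C_k\sqrt{\log n}$ produces clusters. Since $r\leq k/2$, the lemma follows.
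\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
The Hamiltonian is traceless, and $-H$ has the same distribution as $H$. Hence $\E\lambda_{\max}(H)\leq\E\|H\|_{\op}\leq2\,\E\lambda_{\max}(H)$. Now combine Theorem~\ref{thm:main} with Lemmas~\ref{lem:rand-upper} and~\ref{lem:rand-lower}.
\end{proof}

\end{document}
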